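# An exact formula and a sharp computational threshold for the radius of highly robust weak efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

The radius of highly robust weak efficiency of a multi-objective convex program measures how large the linear perturbations of the objectives can be before no feasible point is weakly efficient in every scenario. It was known exactly for Euclidean balls, and up to a factor for other objective-wise uncertainty sets. We determine it for all compact convex uncertainty sets satisfying a nondegeneracy condition, including sets that couple the objectives.

We then study when the radius can be obtained from the data. For objectives with bounded subgradients on a region, we identify a threshold $\tau$ that depends only on the objectives, the region and the uncertainty set. At each level above $\tau$, a single finite list of weighted sums finds all highly robust solutions, for every feasible set of dimension at least two in that region.

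For differentiable objectives and open regions the threshold is optimal, provided that auxiliary decision variables are allowed. If $0<\alpha<\beta<\tau$, it is NP-hard to distinguish radius $0$ from radius at least $\beta$ on simple polytopes. On general polytopes it is $\Sigma_2^p$-hard to distinguish radius at most $\alpha$ from radius at least $\beta$.

**Keywords.** Multi-objective optimization. Robust optimization. Highly robust solutions. Radius of robustness. Computational complexity.

## 1 Introduction

When the objectives of a decision problem are uncertain, the safest decisions are those that remain efficient whichever scenario occurs. They were studied by Bitran [4] for interval data, and are called highly robust by Ide and Schöbel [14]. Since they may fail to exist, one wants to know how much uncertainty a given problem can absorb.

Goberna, Jeyakumar, Li and Vicente-Pérez [10] measured this by the *radius of highly robust weak efficiency* $\delta$. Suppose that the $i$-th convex objective is perturbed by a linear term from $\beta\mathcal W_i$, where $\mathcal W_i$ is compact and convex and $\varepsilon\mathbb B_n\subseteq\mathcal W_i\subseteq\rho\mathbb B_n$. Their main result [10, Theorem 3] states that, if sharp efficient solutions exist, then

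$$\frac{\sup_x\kappa(x)}{\rho}\le\delta\le\frac{\sup_x\kappa(x)}{\varepsilon},\tag{1}$$

where $\kappa$ is the sharpness modulus and $x$ runs over these solutions. The two bounds agree for balls, but differ by a factor $\sqrt n$ for cubes. Even for balls, (1) gives no way of locating the best $x$. Expressing $\delta$ in terms of the data is left open in [10, Section 6], also for linear and quadratic programs.

Related work mostly concerns a *prescribed* point. Robustness radii of a given efficient solution are studied in [9, 13, 20]. Characterizations of highly robust solutions appear in [6] for linear programs and in [18] for nonsmooth programs. For interval data, testing a given point is coNP-complete [12], and computing its supremal tolerance is NP-hard [13]. The radius $\delta$ involves an additional search over the feasible set, and this search is our main subject. For $m$ objectives, our contributions are as follows.

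- In Section 3, we replace (1) by an equality, without assuming that the uncertainty is objective-wise. For convex quadratic programs on the convex hull of finitely many given points, we derive a formula in terms of the data. It can be evaluated in polynomial time for fixed $m$ and objective-wise ellipsoidal uncertainty.
- In Section 4, for objectives with bounded subgradients and feasible sets of dimension at least two, we define a threshold $\tau$. We show that if $\delta>\tau$, then $\delta$ is the largest local modulus of the minimizers of finitely many explicit weighted sums.
- In Section 5, we prove that $\tau$ cannot be lowered for any differentiable objectives on an open region, when auxiliary variables are allowed. For fixed rational linear objectives and ball uncertainty, deciding whether $\delta\ge\beta$ on simple polytopes is polynomial for fixed rational $\beta>\tau$ and NP-complete for $0<\beta<\tau$. On general polytopes it is in coNP in the first case and $\Sigma_2^p$-complete in the second.

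## 2 Preliminaries: coupled uncertainty and the robustness modulus

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_n$ for its closed unit ball, and $\Delta_m$ for the unit simplex of $\mathbb R^m$. For a convex set $X$ and $x\in X$, the tangent cone is $T(X,x)=\operatorname{cl}\mathbb R_+(X-x)$. Inequalities between vectors are componentwise, and $\inf\emptyset=+\infty$.

Let $X\subseteq\mathbb R^n$ be the robust feasible set. As in [10], it is nonempty, closed and convex; the uncertain constraints that produce it play no further role. Let $f=(f_1,\dots,f_m)$ have convex components $f_i:\mathbb R^n\to\mathbb R$, and let $f'(x;d)$ be the vector of their directional derivatives. Given a nonempty compact convex set $\mathcal W\subseteq\mathbb R^{m\times n}$ and $\beta\ge0$, the scenarios are

$$(P_U)\qquad \operatorname*{V-min}_{x\in X}\ f(x)+Ux,\qquad U\in\beta\mathcal W .$$

We assume that $(P_0)$ has a weakly efficient solution, which is automatic when $X$ is compact.

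**Definition 1 (Highly robust solutions and radius [10])** The set $X_h^\beta$ consists of the points that are weakly efficient for $(P_U)$ for all $U\in\beta\mathcal W$. The radius of highly robust weak efficiency is $\delta=\sup\{\beta\ge0:X_h^\beta\ne\emptyset\}$.

Put $s(\lambda,d)=\max_{U\in\mathcal W}(-\lambda^\top Ud)$. Our nondegeneracy condition, in force throughout, is that for some $0<\varepsilon\le\rho$,

$$\varepsilon\|d\|\le s(\lambda,d)\le\rho\|d\|\qquad(\lambda\in\Delta_m,\ d\in\mathbb R^n).\tag{2}$$

It holds in the setting of (1), and whenever $0\in\operatorname{int}\mathcal W$. Being sublinear, $s(\lambda,\cdot)$ is $\rho$-Lipschitz. For $z\in\mathbb R^m$ and $d\neq0$, define

$$R(z,d)=\max_{\lambda\in\Delta_m}\frac{\lambda^\top z}{s(\lambda,d)},\qquad \varphi(x,d)=R(f'(x;d),d).$$

The function $R$ is continuous and nondecreasing in $z$, and $R(tz,td)=R(z,d)$ for $t>0$. It has the sign of $\max_i z_i$, and

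$$\frac{\max_iz_i}{\rho\|d\|}\le R(z,d)\le\frac{\max_iz_i}{\varepsilon\|d\|}\qquad\text{if }\max_iz_i\ge0.\tag{3}$$

If $\mathcal W=\prod_i\mathcal W_i$ and $\sigma_i$ is the support function of $\mathcal W_i$, then $R(z,d)=\max_iz_i/\sigma_i(-d)$. *Ball uncertainty* means $\mathcal W=(\mathbb B_n)^m$.

The *robustness modulus* of $x\in X$ is

$$r(x)=\inf_{y\in X\setminus\{x\}}R\big(f(y)-f(x),\,y-x\big).$$

**Lemma 2** Let $\beta\ge0$ and $d\ne0$. Some $U\in\beta\mathcal W$ satisfies $z+Ud<0$ if and only if $R(z,d)<\beta$.

**Proof.** By the minimax theorem,

$$\min_{U\in\beta\mathcal W}\max_i(z+Ud)_i=\max_{\lambda\in\Delta_m}\big(\lambda^\top z-\beta s(\lambda,d)\big).$$

The right-hand side is negative exactly when $R(z,d)<\beta$. ∎

## 3 Exact formulas for the radius under general uncertainty sets

**Theorem 3 (Exact radius formula: general uncertainty sets)** For every $\beta\ge0$,

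$$X_h^\beta=\{x\in X:r(x)\ge\beta\},\qquad\text{and hence}\qquad\delta=\sup_{x\in X}r(x).$$

Moreover:

(i) If $X$ is not a singleton, then $r(x)=\min\{\varphi(x,d):d\in T(X,x),\ \|d\|=1\}$.

(ii) If $X$ is compact, the supremum is attained.

(iii) If $0\le\beta<r(x)$, then $x$ is properly efficient, in the sense of Geoffrion, for every $(P_U)$ with $U\in\beta\mathcal W$. Thus a positive radius is unchanged when weak efficiency is replaced by efficiency or proper efficiency.

**Proof.** The description of $X_h^\beta$ follows from Lemma 2 with $z=f(y)-f(x)$ and $d=y-x$. Since $X_h^0\ne\emptyset$, the formula for $\delta$ follows.

(i) For a feasible direction $d\neq0$, convexity shows that

$$R\big(f(x+td)-f(x),td\big)=R\Big(\frac{f(x+td)-f(x)}t,d\Big)$$

decreases to $\varphi(x,d)$ as $t\downarrow0$. So $r(x)$ is the infimum of $\varphi(x,\cdot)$ over the nonzero feasible directions. Continuity and homogeneity give the claim.

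(ii) The sets $X_h^\beta$ are nested. They are closed, being intersections of weakly efficient sets. Hence $\bigcap_{\beta<\delta}X_h^\beta\ne\emptyset$ if $\delta>0$. If $\delta=0$, any point of $X_h^0$ attains the supremum.

(iii) Put $h(y)=f(y)+Uy$. For $y\in X\setminus\{x\}$, a weight attaining $R(f(y)-f(x),y-x)$ gives

$$\max_j\big(h_j(y)-h_j(x)\big)\ge(r(x)-\beta)\,\varepsilon\|y-x\|>0.$$

Also $h_i(x)-h_i(y)\le\|g_i\|\,\|y-x\|$ for any fixed $g_i\in\partial h_i(x)$. So $x$ is efficient and its trade-offs are bounded. ∎

**Links to earlier results.** The sharpness modulus of a weakly efficient point is $\kappa(x)=\inf_{y\ne x}\max_i(f_i(y)-f_i(x))/\|y-x\|$. By (3), $\kappa(x)/\rho\le r(x)\le\kappa(x)/\varepsilon$, so Theorem 3 contains [10, Theorem 3 and Corollary 4]. Tangent-cone criteria related to (i) appear in [20]. Implications of the type (iii) are known for norm-based and objective-wise uncertainty [18, 20].

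**Example 4** In [10, Example 17], $X=\Delta_{150}$ and both nominal objectives equal $-\bar r^\top x$, where $\bar r_k=1.15+k/3000$. The uncertainty sets are

$$\mathcal W_1=\prod_k[-\gamma_k,\gamma_k],\qquad \mathcal W_2=\Big\{u:\sum_ku_k^2/\gamma_k^2\le\theta^2\Big\},$$

with $\gamma_k$ increasing. Only a lower bound for $\delta$ is given there.

The last unit vector $e_{150}$ is the only weakly efficient point. On $\operatorname{conv}\{e_k-e_{150}:k<150\}$, the direction $d=e_{149}-e_{150}$ minimizes $-\bar r^\top d$ and maximizes both $\sigma_1(-d)$ and $\sigma_2(-d)$. Therefore

$$\delta=\frac1{3000\,\min\big\{\gamma_{149}+\gamma_{150},\ \theta\sqrt{\gamma_{149}^2+\gamma_{150}^2}\big\}}.$$

For differentiable objectives, a dimension count confines both the solution and its competitor to low-dimensional faces. Let $X^{(m-1)}$ be the set of points of $X$ that are not in the relative interior of any $m$-dimensional convex subset of $X$.

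**Theorem 5 (Reduction to the skeleton)** Let $X$ be compact, let $f$ be differentiable, and let $X^{(m-1)}\subseteq Z\subseteq X$. Then

$$\delta=\max\Big\{0,\ \sup_{x\in Z}\ \inf_{y\in Z\setminus\{x\}}R\big(\nabla f(x)(y-x),\,y-x\big)\Big\}.$$

**Proof.** Let $y\in X\setminus X^{(m-1)}$ and $G\in\mathbb R^{m\times n}$. Solving $m-1$ homogeneous equations in an $m$-dimensional space, we find $d\ne0$ with

$$y\pm d\in X,\qquad Gd=(t,\dots,t)\ \text{ for some }t\le0.\tag{4}$$

Taking $G=\nabla f(y)$ shows that $r(y)\le0$. Thus every point with positive modulus belongs to $Z$.

Let $r_Z(x)$ denote the inner infimum. By Theorem 3(i), $r=r_X\le r_Z$. It remains to show that $r(x)<\beta$, with $\beta\ge0$, implies $r_Z(x)<\beta$.

By Lemma 2, there is $U\in\beta\mathcal W$ such that, for $G=\nabla f(x)+U$, the function $y\mapsto\max_i(G(y-x))_i$ has a negative minimum on $X$. Let $y$ be an extreme point of its set of minimizers. If (4) held, minimality would force $t=0$, and then $y\pm d$ would both be minimizers. Hence $y\in X^{(m-1)}\subseteq Z$. Since $y\neq x$, Lemma 2 gives $r_Z(x)<\beta$. ∎

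**Corollary 6 (Radius in terms of the data: quadratic programs)** Let $X=\operatorname{conv}V$ with $V$ finite, let $f_i(x)=\frac12x^\top A_ix+c_i^\top x$ with $A_i$ symmetric positive semidefinite, and let $\mathcal W=\prod_i\mathcal W_i$. Let $Z$ be the union of the convex hulls of the subsets of $V$ with at most $m$ elements. Then

$$\delta=\max\Big\{0,\ \sup_{x\in Z}\ \inf_{y\in Z\setminus\{x\}}\ \max_i\frac{(A_ix+c_i)^\top(y-x)}{\sigma_i(x-y)}\Big\}.$$

Suppose that $m$ is fixed, $\sigma_i(d)^2=d^\top E_id$ with $E_i$ positive definite, and $V,A_i,c_i,E_i$ are rational. Then $\delta$ can be computed in polynomial time, as a real algebraic number or $+\infty$.

**Proof.** Carathéodory's theorem gives $X^{(m-1)}\subseteq Z$, so Theorem 5 applies.

Put $g_i=(A_ix+c_i)^\top(y-x)$. By Theorem 3(ii) and the preceding proof, for $\beta>0$ we have $\delta\ge\beta$ exactly when some $x\in Z$ has the following property: for all $y\in Z$, some $i$ satisfies

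$$g_i\ge0\quad\text{and}\quad g_i^2\ge\beta^2(y-x)^\top E_i(y-x).$$

Write $x$ and $y$ as convex combinations of $m$-tuples from $V$, using the same $m$ coefficient variables for all the $x$-tuples and another $m$ for all the $y$-tuples. The result is a first-order formula in $2m+1$ real variables with $O(|V|^{2m})$ polynomials of degree at most four. Quantifier elimination and real root isolation take polynomial time when the number of variables and the degree are fixed [2]. ∎

## 4 A finite formula above a threshold

A polytope given by inequalities may have exponentially many vertices, and then Corollary 6 is no longer efficient. We now look for a list of candidates whose length does not depend on $X$.

Let $n\ge2$. Fix a nonempty set $\Omega\subseteq\mathbb R^n$ and $L>0$ such that $\partial f_i(x)\subseteq L\mathbb B_n$ for all $x\in\Omega$ and all $i$. For linear objectives we take $\Omega=\mathbb R^n$. A *half-plane* is a set $H(a,b)=\mathbb Ra+\mathbb R_+b$ with $a,b$ linearly independent.

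**Definition 7 (Half-plane threshold)** The threshold of $(f,\mathcal W,\Omega)$ is

$$\tau=\max\Big\{0,\ \sup_{x\in\Omega}\ \sup_{H}\ \min_{d\in H\setminus\{0\}}\varphi(x,d)\Big\},$$

where $H$ ranges over all half-planes.

For an integer $N\ge1$, let $\Delta_m^N=\{\lambda\in\Delta_m:N\lambda\in\mathbb Z^m\}$. Let $X_N$ be the set of points that are the unique minimizer of $\lambda^\top f$ on $X$ for some $\lambda\in\Delta_m^N$. Thus $|X_N|\le\binom{N+m-1}{m-1}$. Put

$$\delta_N=\max\big(\{0\}\cup\{r(x):x\in X_N\}\big).$$

**Theorem 8 (Finite radius formula)** Let $X\subseteq\Omega$ have dimension at least two. Let $\tau_N$ be the positive root of

$$t(t-\tau)=\frac{m^2L(L+\tau\rho)}{\varepsilon^2N}.$$

Then $X_h^\beta\subseteq X_N$ for all $\beta>\tau_N$, and

$$\delta_N\le\delta\le\max\{\delta_N,\tau_N\}.$$

In particular, $\tau_N\downarrow\tau$, and if $\delta>\tau$ then $\delta=\delta_N$ for every $N$ with $\tau_N<\delta$.

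**Proof.** Let $\beta>\tau_N$ and $x\in X_h^\beta$. Write $T=T(X,x)$ and

$$\eta=\frac{\varepsilon(\beta-\tau)}{L+\tau\rho}.$$

By Theorem 3(i) and (3),

$$\max_if_i'(x;d)\ge\beta\varepsilon\|d\|\qquad(d\in T).\tag{5}$$

In particular $\beta\varepsilon\le L$, and so $\eta\le1$.

*Step 1. If $d,e\in T$ and $\|d\|=1$, then $\|d+e\|\ge\eta$.*

Choose $\lambda\in\Delta_m$ with $\lambda^\top f'(x;d)\ge\beta s(\lambda,d)$. Each $f_i'(x;\cdot)$ is $L$-Lipschitz. Hence, whenever $\|d'-d\|<\eta$,

$$\lambda^\top f'(x;d')-\tau s(\lambda,d')\ge(\beta-\tau)\varepsilon-(L+\tau\rho)\|d'-d\|>0,$$

and therefore $\varphi(x,d')>\tau$.

Suppose that $\|d+e\|<\eta$. If $d$ and $e$ are linearly dependent, then $e$ is a negative multiple of $d$. So $T$ contains a line and, since $\dim T\ge2$, a half-plane. On this half-plane $\varphi(x,\cdot)\ge\beta>\tau$, contrary to Definition 7.

Otherwise, consider

$$H(e,d)=\operatorname{cone}\{e,d\}\cup\operatorname{cone}\{d,-e\}.$$

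The first cone is contained in $T$. Each nonzero vector of the second is a positive multiple of some $d'=d-t(d+e)$ with $t\in[0,1]$, and $\|d'-d\|<\eta$. Thus $\varphi(x,\cdot)>\tau$ on $H(e,d)\setminus\{0\}$. As the minimum is attained, this again contradicts Definition 7.

*Step 2. Some $\bar\lambda\in\Delta_m$ satisfies $\bar\lambda^\top f'(x;d)\ge\beta\varepsilon\eta/m$ for all unit vectors $d\in T$.*

The set $Y=\{f'(x;d):d\in T,\ \|d\|=1\}$ is compact. The minimax theorem gives

$$\max_{\lambda\in\Delta_m}\min_{z\in Y}\lambda^\top z=\min_{z\in\operatorname{conv}Y}\max_iz_i.$$

A minimizer $z$ on the right is a boundary point of $\operatorname{conv}Y$. Applying Carathéodory's theorem in a supporting hyperplane, we can write $z=\sum_{j=1}^mt_jf'(x;d_j)$, where $t\in\Delta_m$, $t_1\ge1/m$, and the $d_j\in T$ are unit vectors.

The vector $d=\sum_jt_jd_j$ has the form $t_1(d_1+e)$ with $e\in T$. Step 1 gives $\|d\|\ge\eta/m$. By sublinearity $z\ge f'(x;d)$, so (5) yields $\max_iz_i\ge\beta\varepsilon\eta/m$.

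*Step 3. Rounding.*

Choose $\lambda\in\Delta_m^N$ with $|\lambda_i-\bar\lambda_i|\le1/N$ for all $i$. For unit vectors $d\in T$,

$$\lambda^\top f'(x;d)\ge\frac{\varepsilon^2\beta(\beta-\tau)}{m(L+\tau\rho)}-\frac{mL}N>0,$$

because $\beta>\tau_N$. By convexity, $x$ is the unique minimizer of $\lambda^\top f$ on $X$. So $x\in X_N$.

Finally, $\delta_N\le\delta$ by Theorem 3. If $\tau_N<\beta<\delta$, then $\emptyset\ne X_h^\beta\subseteq X_N$, so $\delta_N\ge\beta$. This gives the upper bound. ∎

**Proposition 9 (Size of the threshold)** Let $f$ be differentiable.

(i) One has $\tau\le(L/\varepsilon)\cos\frac{\pi}{2m}$. For every $m$, equality holds for some linear objectives under ball uncertainty.

(ii) For $m=2$ and ball uncertainty, writing $g_i=\nabla f_i(x)$,

$$\tau=\sup_{x\in\Omega}\min\big\{\operatorname{dist}(0,[g_1,g_2]),\ \operatorname{dist}(0,[g_1,-g_2])\big\}.$$

**Proof.** (i) Suppose that $\varphi(x,\cdot)\ge\beta>0$ on a half-plane. By (3), its unit half-circle is covered by the $m$ arcs $\{d:\nabla f_i(x)^\top d\ge\beta\varepsilon\}$. Each has length at most $2\arccos(\beta\varepsilon/L)$. Hence $\pi\le2m\arccos(\beta\varepsilon/L)$, which is the bound. Equality holds for the gradients $L(\cos\theta_i,\sin\theta_i)$ with $\theta_i=(2i-1)\pi/(2m)$, as the upper half-plane shows.

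(ii) For $\beta>0$, the cones $K_i=\{d:g_i^\top d\ge\beta\|d\|\}$ are closed, convex and pointed. We claim that $K_1\cup K_2$ contains a half-plane if and only if $K_1\cap(-K_2)$ and $K_1\cap K_2$ are both nontrivial.

If it contains one, the two ends of the half-circle lie in different cones, and connectedness gives a point lying in both. Conversely, nonzero vectors $a\in K_1\cap(-K_2)$ and $b\in K_1\cap K_2$ are linearly independent by pointedness, and $H(a,b)\subseteq K_1\cup K_2$.

Finally, $K_1\cap(\pm K_2)\ne\{0\}$ exactly when $\operatorname{dist}(0,[g_1,\pm g_2])\ge\beta$, by the minimax theorem. ∎

For two linear objectives whose unit gradients make an angle $\gamma$, this gives $\tau=\min\{\cos(\gamma/2),\sin(\gamma/2)\}$. In [10, Example 5] one has $\delta=\tau=\sqrt2/2$.

## 5 Optimality of the threshold

In this section we fix data $(f,\mathcal W,\Omega)$ on $\mathbb R^k$, $k\ge2$, as in Section 4, with $f$ differentiable and $\Omega$ open. We allow auxiliary variables that do not enter the nominal objectives.

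Precisely, for $n\geq k$ and $x=(x',x'')\in\mathbb R^k\times\mathbb R^{n-k}$, the objectives are $f(x')$ and the region is $\Omega\times\mathbb R^{n-k}$. The uncertainty set is any set whose function $s_n$ satisfies (2), with constants $\varepsilon,\rho$ independent of $n$, and

$$s_n(\lambda,(d',0))=s(\lambda,d')\le s_n(\lambda,(d',d'')).\tag{6}$$

For example, one may use $\mathcal W\times(\mathbb B_{n-k})^m$. If $\mathcal W$ is ball uncertainty, one may use ball uncertainty in every dimension.

This extension does not change $\tau$. Indeed, if $\varphi(x,\cdot)\ge\beta>0$ on a half-plane in $\mathbb R^n$, then $d'\ne0$ for all its nonzero elements. Its projection is therefore a half-plane in $\mathbb R^k$, on which $\varphi(x',\cdot)\ge\beta$ by (6). The reverse inequality follows by taking $d''=0$.

The first lemma transfers a convex set into the neighbourhood of a nearly optimal half-plane.

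**Lemma 10 (Embedding)** Let $0<\beta<\tau$. There are $x_0,a,b\in\mathbb Q^k$, a rational $\nu>0$ and $C_0>0$ with the following property.

Let $P$ be a nonempty compact convex set, let $u,v$ be linear forms with $|u|,|v|\le2$ on $P$, and let $D$ be a matrix such that the map $(u,v,D)$ is injective. Put

$$\pi(p)=\big(x_0+u(p)a+v(p)b,\ \nu Dp\big),\qquad X=\pi(P).$$

Then $X$ is affinely isomorphic to $P$ and lies in the extended region. For $p\in P$:

(a) If some $\theta\in[0,2]$ satisfies $v(e)-\theta u(e)\ge\|De\|$ for all $e\in T(P,p)$, then $r(\pi(p))\ge\beta$.

(b) If $e\in T(P,p)$, $u(e)=0$ and $De\ne0$, then $r(\pi(p))\le C_0|v(e)|/\|De\|$.

**Proof.** Fix $\beta'\in(\beta,\tau)$. Since $\nabla f$ is continuous, the minimum of $\varphi(x,\cdot)$ on $H(a,b)\setminus\{0\}$ is continuous in $(x,a,b)$. It therefore exceeds $\beta'$ on a neighbourhood of some rational triple $(x_0,a,b)$ with $x_0\in\Omega$.

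Multiply $b$ by a small positive rational, and then multiply both $a$ and $b$ by another. This ensures that every $x\in x_0+[-2,2]a+[-2,2]b$ belongs to $\Omega$ and satisfies

$$\varphi(x,d')\ge\beta'\qquad\text{for all }d'\in H(a+\theta b,b)\setminus\{0\},\ \theta\in[0,2].$$

Let $\eta_0=\min_{\theta\in[0,2]}\operatorname{dist}(b,\mathbb R(a+\theta b))>0$. Choose $\nu$ so that $\beta\big(1+\rho\nu/(\varepsilon\eta_0)\big)\le\beta'$.

(a) A nonzero $e\in T(P,p)$ is mapped to $d=(d',d'')$, where

$$d'=u(e)(a+\theta b)+\big(v(e)-\theta u(e)\big)b\in H(a+\theta b,b),\qquad d''=\nu De.$$

By hypothesis $\|d''\|\le\nu\|d'\|/\eta_0$. In particular $d'\ne0$. For all $\lambda\in\Delta_m$,

$$s_n(\lambda,d)\le s(\lambda,d')+\rho\|d''\|\le(\beta'/\beta)\,s(\lambda,d').$$

Thus $\varphi(\pi(p),d)\ge\beta$, and Theorem 3(i) applies.

(b) Apply Theorem 3(i) and (3) to the direction $(v(e)b,\nu De)$. This gives the claim with $C_0=L\|b\|/(\varepsilon\nu)$. ∎

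Next we need a cube all of whose vertices appear in one planar projection. Such shadows go back to Murty [17] and Goldfarb; see Gärtner, Helbling, Ota and Takahashi [8], who showed that the Klee–Minty cube has one. We use a quantitative version based on a quadratic identity, in the spirit of [16].

With $y_0=0$, put

$$\ell_j^0(y)=y_j-\tfrac14y_{j-1},\qquad\ell_j^1(y)=1-y_j-\tfrac14y_{j-1},\qquad j=1,\dots,q,$$

and let $Q\subseteq[0,1]^q$ be the set on which all these functions are nonnegative. On $Q$ one has $\ell_j^0+\ell_j^1\ge\frac12$. So the vertices of $Q$ are the points $y^\xi$, $\xi\in\{0,1\}^q$, determined by $\ell_j^{\xi_j}(y^\xi)=0$ for all $j$. Define

$$u(y)=y_q,\qquad v(y)=\sum_{j=1}^q16^{j-q}\ell_j^0(y),\qquad\mu=\frac{16^{-q}}{2q}.$$

**Lemma 11 (Shadow inequality)** One has $0\le u,v\le1$ on $Q$. For each $\xi$, with $\theta=2u(y^\xi)$,

$$\mu\Big(\|y-y^\xi\|_1+\sum_j\ell_j^{\xi_j}(y)\Big)\le(v-\theta u)(y-y^\xi)\qquad(y\in Q).\tag{7}$$

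**Proof.** The identity $\ell_j^0\ell_j^1=\ell_j^0-y_j^2+y_{j-1}^2/16$ telescopes to

$$v-u^2=\sum_j16^{j-q}\ell_j^0\ell_j^1.$$

Hence $v=u^2$ at the vertices, which proves the first assertion.

We have $y_j^\xi\in[0,\frac14]$ if $\xi_j=0$, and $y_j^\xi\in[\frac34,1]$ if $\xi_j=1$. So $y_q^\xi$ determines $\xi$ by backward recursion, and the numbers $u(y^\xi)$ are distinct multiples of $4^{-q}$.

At a vertex $y\ne y^\xi$, the right-hand side of (7) equals $(u(y)-u(y^\xi))^2\ge16^{-q}$, while the left-hand side is at most $2q\mu$. Both sides vanish at $y^\xi$. As the left-hand side is convex and the right-hand side is affine, (7) holds on $Q$. ∎

Below, input polytopes are nonempty and are given by rational linear equations and inequalities. A polytope is *simple* if each vertex lies on as many facets as its dimension; simplicity is promised and need not be checked. We use the standard polynomial bounds on the bit size of subdeterminants and vertices [19].

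**Theorem 12 (Optimality of the threshold)** Fix the data of this section and numbers $0<\alpha<\beta<\tau$. For feasible sets $X\subseteq\Omega\times\mathbb R^{n-k}$, the following hold.

(i) There is a three-dimensional compact convex $X$ with $\delta\ge\beta$ and $\delta_N=0$ for all $N$.

(ii) On simple polytopes, it is NP-hard to distinguish $\delta\ge\beta$ from $\delta=0$.

(iii) On polytopes, it is $\Sigma_2^p$-hard to distinguish $\delta\ge\beta$ from $\delta\le\alpha$.

**Proof.** In each case we construct $P,u,v,D$ and take $X=\pi(P)$ as in Lemma 10. The constants of that lemma do not depend on the instance.

**(i)** For $\bar u\in(0,1)$, let

$$P=\{(u,v,w):0\le u\le1,\ u^2\le v\le1,\ 0\le w\le v-2\bar uu+\bar u^2\},\qquad D(u,v,w)=w.$$

Lemma 10(a), with $\theta=2\bar u$, gives $r(\pi(\bar p))\ge\beta$ at $\bar p=(\bar u,\bar u^2,0)$. At every other point, $w$ can be moved with $(u,v)$ fixed, so $r\le0$ by Lemma 10(b).

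The projection of $P$ on the $(u,v)$-plane does not depend on $\bar u$. Hence, for a given $\lambda$, the point $\pi(\bar p)$ is the unique minimizer of $\lambda^\top f$ for at most one value of $\bar u$. Choose $\bar u$ outside the countably many values that arise from rational weights.

**(ii)** Take a 3-CNF formula with $M$ clauses, and number its $q=3M$ literal occurrences. Two occurrences *conflict* if they lie in the same clause or are complementary. As in Karp's reduction [15], the formula is satisfiable exactly when one can select one occurrence from each clause without conflicts.

Let $P_0$ be the set of $(y,w)\in\mathbb R^q\times\mathbb R^M$ satisfying

$$\begin{aligned}
\ell_j^0(y)&\ge0&&\text{for all }j,\\
w_c&\ge0&&\text{for all clauses }c,\\
w_c&\le\ell_j^1(y)&&\text{for }j\text{ in clause }c,\\
y_j+y_l&\le\tfrac{11}8&&\text{for conflicting }j,l.
\end{aligned}$$

Write this system as $Gp\le g$, and apply the usual lexicographic perturbation:

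$$P=\{p:Gp\le g+(\zeta,\zeta^2,\zeta^3,\dots)\}.$$

Here $\zeta<1/24$ is a sufficiently small positive rational of polynomial bit size. The set $P$ contains $0$, and induction gives $-2\zeta\le y_j\le1+3\zeta$ on $P$. So $P$ is a polytope on which $|u|,|v|\le2$. Put $D=\mu I$.

*Simplicity.* Suppose that the rows active at some point of $P$ are linearly dependent. They then have a nonzero integer dependence $z$ of polynomial bit size, and

$$z^\top g+\sum_tz_t\zeta^t=0.$$

After multiplication by $8$, this is a nonzero polynomial in $\zeta$ with integer coefficients bounded by some $B=2^{\mathrm{poly}(M)}$. It has no root in $(0,1/(B+1))$. Thus $P$, and hence $X$, is simple for our choice of $\zeta$.

*Satisfiable formulas.* Let $\xi$ be the indicator vector of a conflict-free selection, and put $\bar p=(y^\xi,0)$. Conflicting coordinates of $y^\xi$ sum to at most $5/4$, so $\bar p\in P_0$.

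Exactly $4M$ rows are active at $\bar p$: the rows $\ell_j^0\ge0$ for unselected $j$, the rows $w_c\ge0$, and the rows $w_c\le\ell_j^1$ for selected $j$. They are linearly independent, and all other slacks are at least $1/8$. By Cramer's rule, if $\zeta\le2^{-\mathrm{poly}(M)}$ for a suitable polynomial independent of $\xi$, then $P$ has a vertex $\tilde p$ with the same active rows. Thus $T(P,\tilde p)=T(P_0,\bar p)$.

On $P_0$ we have $y\in Q$ and $\|w\|_1\le\sum_j\ell_j^{\xi_j}(y)$. By (7),

$$\|D(p-\bar p)\|\le(v-\theta u)(p-\bar p)\qquad(p\in P_0).$$

Lemma 10(a) gives $\delta\ge r(\pi(\tilde p))\ge\beta$.

*Unsatisfiable formulas.* Suppose that at some $(y,w)\in P$ no coordinate $w_c$ can be moved on its own. For each clause $c$, the lower bound and one upper bound on $w_c$ are then active. So some $j$ in $c$ has $\ell_j^1(y)<0$, and hence $y_j>\frac34-\zeta$.

No two of these occurrences conflict, since $\frac32-2\zeta>\frac{11}8+\zeta$. The formula would therefore be satisfiable. Consequently, some $w_c$ can be moved at every point of $P$. Lemma 10(b) gives $r\le0$ on $X$, and so $\delta=0$.

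**(iii)** We use the following gap theorem, which originates in work of Ko and Lin and is proved in a stronger form by Haviv, Regev and Ta-Shma [11]. For some rational $\varepsilon_0\in(0,1)$ it is $\Sigma_2^p$-hard to distinguish, for a 3-CNF formula $F(\xi,\chi)$ with $M$ clauses, between:

- **(Y)** for some $\xi$, every $\chi$ satisfies at most $(1-\varepsilon_0)M$ clauses;
- **(N)** for every $\xi$, some $\chi$ satisfies all the clauses.

We may assume that $M\ge2$ and $\xi\in\{0,1\}^q$ with $q\ge1$. Call $\xi$ a *witness* if it has the property in (Y). We turn the gap into a gap for norm maximization and amplify it by products, a technique used in [3, 5].

*Local distributions.* Let $J$ be the set of pairs $(c,A)$, where $c$ is a clause and $A$ is a satisfying assignment of its variables. Let $\Lambda\subseteq\mathbb R_+^J$ consist of the vectors $\psi$ that give a probability distribution for each clause, such that each variable has the same probability of being true in all the clauses containing it. Let $\Lambda(\xi)$ be the face on which $\psi_{c,A}=0$ whenever $A$ disagrees with $\xi$.

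If $\xi$ is a witness, then

$$\|\psi\|^2\le\Gamma:=(1-\varepsilon_0/2)M\qquad(\psi\in\Lambda(\xi)).\tag{8}$$

Indeed, the assignments of probability greater than $1/2$ agree with each other and with $\xi$. So at most $(1-\varepsilon_0)M$ clauses have such an assignment. Each of these clauses contributes at most $1$ to $\|\psi\|^2$, and each other clause at most $1/2$.

If instead $F(\xi,\cdot)$ is satisfiable, then $\Lambda(\xi)$ contains a $0/1$ vector with $M$ ones.

*Products.* Fix an even positive integer $t$ such that

$$C_0(t+2)(1-\varepsilon_0/2)^{t/2}\le\alpha,$$

and put $\Theta=\Gamma^{t/2}$. Consider vectors $z\ge0$ indexed by the words $\omega$ over $J$ of length at most $t$, including the empty word $\emptyset$. Let $\mathcal K$ be the cone on which, for every word $\omega$ of length less than $t$, the vector $(z_{\omega i})_{i\in J}$ satisfies the equations of $\Lambda$ with total mass $z_\omega$ in place of $1$. Since $t$ is constant, $\mathcal K$ has a description of polynomial size. On $\mathcal K$ we have $0\le z_\omega\le z_\emptyset$.

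Let $g_j^0(z)$ be the sum of the $z_\omega$ whose last letter assigns the value $1$ to the $j$-th variable of $\xi$. Let $g_j^1(z)$ be the corresponding sum for the value $0$. Put $g_\xi=\sum_jg_j^{\xi_j}$.

Suppose that $\xi$ is a witness, $z\in\mathcal K$ and $g_\xi(z)=0$. By (8) and induction, the coordinates of length $l$ have squared norm at most $\Gamma^lz_\emptyset^2$. As $\Gamma\geq1$, we get $\|z\|\le(t+1)\Theta z_\emptyset$.

At a vertex of the polytope $\{z\in\mathcal K:z_\emptyset=1\}$, the value of $g_\xi$ is either zero or at least $2^{-\mathrm{poly}}$, uniformly in $\xi$. By convexity and homogeneity, we can therefore compute a positive integer $B$ of polynomial bit size such that, for every witness $\xi$,

$$\|z\|/\Theta\le(t+1)z_\emptyset+Bg_\xi(z)\qquad(z\in\mathcal K).\tag{9}$$

If $F(\xi,\cdot)$ is satisfiable, taking products of a $0/1$ vector of $\Lambda(\xi)$ gives

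$$z^\xi\in\mathcal K,\qquad z^\xi_\emptyset=1,\qquad g_\xi(z^\xi)=0,\qquad\|z^\xi\|\ge M^{t/2}.\tag{10}$$

*The polytope.* Let $P$ consist of the points $p=(y,z,w)$ such that

$$y\in Q,\qquad z\in\mathcal K,\qquad0\le w\le z_\emptyset\le\frac1{t+2},\qquad Bg_j^i(z)\le\mu\ell_j^i(y)\quad(j\le q,\ i=0,1).$$

Apply Lemma 10 with the forms $u(y)$ and $\hat v(p)=v(y)+(t+2)z_\emptyset$, and with $Dp=(\mu y,z/\Theta,w)$.

In case (Y), take a witness $\xi$ and put $\bar p=(y^\xi,0,0)$. By (9), the constraints of $P$, and (7), every $p\in P$ satisfies

$$\|D(p-\bar p)\|\le\mu\|y-y^\xi\|_1+\mu\sum_j\ell_j^{\xi_j}(y)+(t+2)z_\emptyset\le(\hat v-\theta u)(p-\bar p).$$

Lemma 10(a) gives $\delta\ge\beta$.

In case (N), let $p=(y,z,w)\in P$. If $z_\emptyset>0$, then $w$ can be moved on its own, so $r(\pi(p))\le0$.

Otherwise $z=0$ and $w=0$. Choose $\xi$ with $\ell_j^{1-\xi_j}(y)>0$ for all $j$. By (10), $e=(0,z^\xi,0)$ is a feasible direction at $p$. It satisfies

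$$u(e)=0,\qquad\hat v(e)=t+2,\qquad\|De\|\ge(1-\varepsilon_0/2)^{-t/2}.$$

Lemma 10(b) and the choice of $t$ give $r(\pi(p))\le\alpha$. Hence $\delta\le\alpha$. ∎

For linear programs, Theorems 8 and 12 give matching upper and lower complexity bounds.

**Corollary 13 (Complexity of the radius: linear programs)** Fix $C\in\mathbb Q^{m\times k}\setminus\{0\}$, with rows $c_i^\top$, and put $L=\max_i\|c_i\|$. Consider the objectives $Cx'$ under ball uncertainty, and fix a rational $\beta\in(0,L)$. Given a polytope $X\subseteq\mathbb R^n$, $n\ge k$, deciding whether $\delta\ge\beta$ has the following complexity.

| | simple polytopes | all polytopes |
|---|---|---|
| $\beta>\tau$ | polynomial time | coNP-complete |
| $\beta<\tau$ | NP-complete | $\Sigma_2^p$-complete |

**Proof.** If $\hat x$ is a vertex of the smallest face containing $x$, then $T(X,\hat x)\subseteq T(X,x)$, and so $r(\hat x)\ge r(x)$. Hence $\delta$ is attained at a vertex. By Theorem 3(i) and homogeneity,

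$$r(x)\ge\beta\iff E(x):=\{d\in T(X,x):Cd'\le(1,\dots,1)\}\subseteq\beta^{-1}\mathbb B_n.\tag{11}$$

At a vertex $x$, failure of (11) is certified by a vertex or a recession direction of $E(x)$. So (11) is a coNP test.

If $X$ is simple, linear programming yields its affine hull and facets. We obtain $T(X,x)=G\mathbb R_+^{\dim X}$ with $G$ rational and injective. In these coordinates, $E(x)$ is an orthant cut by $m$ inequalities. We can test it for boundedness and enumerate its at most $\binom{n+m}m$ bases in polynomial time.

For $\beta<\tau$, guessing a vertex gives membership in NP and in $\Sigma_2^p$, respectively. Theorem 12 gives hardness.

For $\beta>\tau$, fix $N$ with $\tau_N<\beta$. If $\dim X\ge2$, compute one optimal vertex of $\min_X\lambda^\top Cx'$ for each $\lambda\in\Delta_m^N$. By Theorem 8, it suffices to apply (11) to this bounded number of vertices. If $\dim X\le1$, test its one or two vertices. This proves both upper bounds.

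For coNP-hardness, use the PCP theorem [1]: for some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a fraction $1-\varepsilon_0$ of the clauses can be satisfied. Repeat the construction of Theorem 12(iii) with no variables $\xi$, no cube, $u=0$ and any $\alpha\in(0,\beta)$.

In the embedding take $x_0=0$, let $b$ be a row $c_i$ of norm $L$, and choose a rational $\nu>0$ with $L^2\ge\beta(L+\nu)$. If $\hat v(e)\ge\|De\|$, then the image $d$ of $e$ satisfies

$$c_i^\top d'=L^2\hat v(e)\ge\beta\|d\|.$$

So Lemma 10(a) remains valid, and the proof of Lemma 10(b) is unchanged. Satisfiable formulas therefore give $\delta\le\alpha$, and the others give $\delta\ge\beta$. ∎

By Proposition 9(ii), the hard range $0<\beta<\tau$ is nonempty as soon as two rows of $C$ are linearly independent. For the two objectives $x_1$ and $x_2$, the transition occurs at $\beta=\sqrt2/2$.

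## 6 Conclusions and further research

Theorem 3 closes the gap in (1) and extends the radius formula to coupled uncertainty. Corollary 6 and Theorem 8 express the radius through the data: the first for quadratic programs on polytopes given by their vertices, the second above the threshold $\tau$.

Theorem 12 shows that the restriction to levels above $\tau$ is necessary for differentiable objectives. In particular, unless the polynomial hierarchy collapses, no formula valid for all bi-objective linear programs with inequality constraints can be evaluated in polynomial time, even with an NP oracle.

We have not determined the complexity at the single level $\beta=\tau$. Nor do we claim that $\tau$ is optimal for nonsmooth objectives. It would also be useful to have a closed expression for $\tau$ when $m\ge3$.
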